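# The Exact Hysteresis Margin of Projected Extremum Seeking for Unicycle Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits, at high dither frequency, of the extremum seeking law for unicycles proposed by Li, Jayawardhana, Kamat and Kottapalli. Let $\kappa$ be the product of the turning gain and the dither amplitude. With an ideal sensor, their convergence statement, taken for one-period averages, holds if and only if $\kappa>1$. For $\kappa>1$ we then allow monotone hysteretic sensors with slopes in $[m,M]$ and no unbounded drift. For equal demodulation gains, the critical slope ratio is $M/m=1+\pi/(\tan\beta-\beta)$, where $\sin\beta=1/\kappa$. Below it, in a class of strictly concave fields, the limiting error has a bound independent of the hysteresis width. Above it, there is a field of that class in which a play hysteresis sends the robot to infinity. We also obtain the margin for unequal gains, and show that a phase shift removes it when the initial heading avoids one direction.

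## I. Introduction

A robot that searches for a leak or an air outlet without position information depends entirely on its own sensors. Soft piezoresistive flow sensors are cheap and sensitive, but their readings depend on the loading history. It is therefore useful to know how much hysteresis a source seeking controller can tolerate.

Extremum Seeking Control (ESC) recovers a gradient by correlating a measurement with a dither signal [2]. It has been applied to point masses [3] and to unicycles [4], [5]. Recent unicycle designs address unknown Hessians [6] and torque actuation [7]. Sensor hysteresis is not the subject of these works. Slope-restricted hysteresis is a classical topic in absolute stability, where sufficient conditions are available for loops with a linear plant [8]. We are not aware of an exact hysteresis margin for an ESC scheme.

Li *et al.* [1] introduced a projected gradient-ascent law, which was later combined with obstacle avoidance [9]. For the case of partial sensor failure, they feed the same projection with a point-mass ESC signal. Their Proposition III.2 states that the averaged position then converges to the source of a quadratic field, for all positive gains and sufficiently fast dither. Their sensors are strongly hysteretic, and they attribute the robustness seen in experiments to the monotonicity of the sensors.

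We determine how far both conclusions extend at high dither frequency.

1. When the product $\kappa$ of turning gain and dither amplitude exceeds one, we find the exact margin on the sensor's slope ratio. Below it, the robot approaches a neighborhood of the source in every admissible field, as defined in Section II. For circular quadratic fields and equal demodulation gains, the averaged position converges exactly, however wide the hysteresis (Proposition III.4).
2. Above the margin, we construct an admissible field and a monotone play sensor for which the robot leaves to infinity at positive speed (Proposition III.5).
3. For an ideal sensor, we prove the conclusion of [1, Prop. III.2] when $\kappa>1$ and disprove it when $\kappa\le1$ (Proposition III.6).

The starting point is that the projection turns the unicycle into a trailer. The motion of a trailer or bicycle whose front end follows a circle is classical, including its phase equation and its transition at $\kappa=1$; see Foote, Levi and Tabachnikov [10]. Our contribution concerns the loop closed through the sensor, in which the lags of the trailer and of the hysteresis add up.

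Section II formulates the problem and Section III contains the analysis. Section IV gives consequences for tuning and Section V concludes. The longer convergence proofs are in the Appendix.

## II. Problem formulation

Let $v(s)=(\cos s,\sin s)^T$, let $R_s$ be the rotation by $s$, and write $w^\perp=R_{\pi/2}w$. The robot is
$$\dot z=u\,v(\theta),\qquad \dot\theta=\omega. \tag{1}$$
Given a sensor reading $y$, the ESC law of [1] is
$$\begin{aligned}
&u=k_1\langle v(\theta),\hat g\rangle,\qquad \omega=k_2\langle v^\perp(\theta),\hat g\rangle,\\
&\hat g=a\omega_0v(\omega_0t)-\Delta\,Dv^\perp(\omega_0t),\qquad \Delta=y-\xi,\qquad \dot\xi=h\Delta,
\end{aligned}\tag{2}$$
where $D=\operatorname{diag}(C_1,C_2)$. We call the positive constants $k_1,k_2,a,h,C_1,C_2$ the *tuning*. For a fixed integer $N\ge1$, $z_{\rm avg}(t)$ is the mean of $z$ over $[t,t+2\pi N/\omega_0]$.

A field $J\in C^2(\mathbb R^2)$ is *admissible* if it is strictly concave and
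$$J(z)\to-\infty,\qquad \|\nabla^2J(z)\|/|\nabla J(z)|\to0\qquad\text{as }|z|\to\infty.$$
This includes all strongly concave fields with bounded Hessian. We place the source, which is the maximizer of $J$, at the origin.

The sensor input is $x=J(z)$. We assume that $y$ is locally absolutely continuous and that, almost everywhere,
$$\dot y=\sigma(t)\dot x,\qquad 0<m\le\sigma(t)\le M,\qquad |y|\le M|x|+b. \tag{3}$$
The measurable slope $\sigma$ may depend on the past in any way. The last condition excludes unbounded drift but allows arbitrarily wide loops.

The basic example is the *play sensor*
$$y=mx+(M-m)w, \tag{4}$$
where $w$ is the output of the play operator of half-width $\delta$. That is, $|w(0)-x(0)|\le\delta$ and, whenever $x$ is monotone on $[t_0,t]$,
$$w(t)=\max\{x(t)-\delta,\min\{x(t)+\delta,w(t_0)\}\}.$$
We use the following standard facts [11, Ch. 2]. The operator extends to continuous inputs, with $|w-x|\le\delta$. For absolutely continuous inputs, $\dot w\in\{0,\dot x\}$ almost everywhere. Any two input-output pairs satisfy
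$$|w(t)-\tilde w(t)|\le\max\Big\{|w(t_0)-\tilde w(t_0)|,\ \sup_{[t_0,t]}|x-\tilde x|\Big\}. \tag{5}$$
Hence (4) satisfies (3) for $b\ge(M-m)\delta$, and its closed loop has unique local solutions.

We say that a statement holds *for large $\omega_0$* if, for each $b$, there is $\omega^*$ such that it holds for all $\omega_0\ge\omega^*$ and all solutions of (1)–(3) with $|z(0)|,|\xi(0)|\le b$. Unless specified, $\theta(0)$ is arbitrary. Terms $o(1)$ tend to zero as $\omega_0\to\infty$, uniformly over these solutions. Our estimates hold on any interval of existence and exclude finite escape, so we consider solutions on $[0,\infty)$.

**Hysteresis margin problem:** Given a tuning, determine the ratios $M/m$ for which, in every admissible field and for large $\omega_0$, the robot ultimately stays within a distance of the source that does not depend on $b$.

The answer involves
$$\ell=k_1/k_2,\qquad \kappa=k_2a,$$
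and, when $\kappa>1$,
$$\rho=\ell\sqrt{\kappa^2-1},\qquad \beta=\arcsin\frac1\kappa,\qquad \gamma=\arcsin\frac{|C_1-C_2|}{C_1+C_2},\qquad \alpha=\beta+\gamma\in(0,\pi).$$
Define
$$\Gamma(\alpha)=\pi m\cos\alpha-(M-m)(\sin\alpha-\alpha\cos\alpha).$$
We will show that the sign of $\Gamma(\alpha)$ decides the problem. Note that
$$\Gamma(\alpha)>0\iff \alpha<\frac\pi2\ \text{ and }\ \frac Mm<1+\frac{\pi}{\tan\alpha-\alpha}. \tag{6}$$

## III. Closed-loop analysis

### A. Trailer coordinates

Put $\varepsilon=1/\omega_0$ and $\tau=\omega_0t$, and let a prime denote $d/d\tau$. Define
$$\eta=\varepsilon\Delta,\qquad \phi=\tau-\theta,\qquad G=av(\tau)-\eta Dv^\perp(\tau).$$
Then $z'=k_1\langle v(\theta),G\rangle v(\theta)$ and $\theta'=k_2\langle v^\perp(\theta),G\rangle$, so
$$(z+\ell v(\theta))'=k_1G.$$
The robot thus trails a freely actuated point at distance $\ell$. We introduce the *center*
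$$q=z+\ell v(\theta)+k_1av^\perp(\tau)+k_1\eta Dv(\tau).$$
Differentiation gives the exact equations
$$q'=k_1\eta'Dv(\tau),\qquad \eta'=\varepsilon(y'-h\eta), \tag{7}$$
$$\phi'=1-\kappa\sin\phi+k_2\eta\langle v^\perp(\theta),Dv^\perp(\tau)\rangle. \tag{8}$$
The sensor enters (7) only through $y'=\sigma x'$. Since $v^\perp(\tau)=-\sin\phi\,v(\theta)+\cos\phi\,v^\perp(\theta)$, we also have
$$\begin{aligned}
z-q&=-\ell(1-\kappa\sin\phi)v(\theta)-\ell\kappa\cos\phi\,v^\perp(\theta)+O(|\eta|),\\
z'&=\ell\kappa\cos\phi\,v(\theta)+O(|\eta|).
\end{aligned}\tag{9}$$

Call a solution *regular* on a time interval if $|\Delta|$ and $|\nabla J(z)|$ are bounded there by a constant independent of $\varepsilon$. On such an interval $\eta=O(\varepsilon)$, $z'=O(1)$ and $q'=O(\varepsilon)$.

Below, a small tolerance $d$ is chosen first and then $\varepsilon\le d$ is taken small. Constants in $O(\cdot)$ depend on neither. A *window* is an interval $W=[\tau_0,\tau_0+2\pi]$, and we write $q_0=q(\tau_0)$.

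**Lemma III.1.** *Let $\kappa>1$ and $0<d<\pi/2-\beta$. There is $T_d$ such that, for small $\varepsilon$, each solution has a time $\tau_1\in[0,\infty]$ with the following property. As long as the solution is regular, $\phi$ is within $d$ of $\pi-\beta$ before $\tau_1$ and within $d$ of $\beta$ after $\tau_1+T_d$, modulo $2\pi$. If $\theta(0)$ is at distance at least $d$ from $\beta-\pi$, then $\tau_1=0$.*

*Proof.* The zeros of $1-\kappa\sin\phi$ are $\beta$ and $\pi-\beta$. Outside their open $d$-neighborhoods, this vector field has modulus at least some $c_d>0$ and points from $\pi-\beta$ towards $\beta$. For small $\varepsilon$, the same holds for (8) with $c_d/2$. Take $T_d=4\pi/c_d$, and let $\tau_1$ be the first time outside the neighborhood of $\pi-\beta$. ∎

We call an interval *locked* if $\phi$ stays within $d$ of one of the two zeros on it. By (9), on a locked window, or on two adjacent ones,
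$$z=q_0-\rho v^\perp(\tau\mp\beta)+O(d),\qquad z'=\rho v(\tau\mp\beta)+O(d). \tag{10}$$
The upper sign corresponds to $\phi\approx\beta$, where the robot drives forward and lags the dither by $\beta$.

**Lemma III.2.** *Let $V\ge0$ be $C^2$ and radially unbounded, and fix $b,V_1>0$. Let $V_2$ exceed both $V_1$ and the maximum of $V$ on the ball of radius $b+\ell+k_1a+1$. For small $\varepsilon$, the following hold.*

*(a) Solutions with $|z(0)|,|\xi(0)|\le b$ are regular until $V(q)$ reaches $V_2$.*

*(b) Suppose there are $T,c,n_0>0$, independent of $\varepsilon$, such that all but at most $n_0$ of the intervals $[jT,(j+1)T]$ before that time satisfy*
$$V(q(jT))\ge V_1\ \Longrightarrow\ V(q((j+1)T))\le V(q(jT))-c\varepsilon.$$
*Then $V(q)<V_2$ for all time, and $\limsup V(q)\le V_1+O(\varepsilon)$.*

*Proof.* Let $\mathcal K$ be the compact set of points within $\ell+k_1a+1$ of $\{V\le V_2\}$. While $z\in\mathcal K$, condition (3) bounds $y$, and $\dot\xi=h(y-\xi)$ bounds $\xi$. Thus $\Delta=O(1)$ and $|z-q|<\ell+k_1a+1$. Hence $z$ cannot leave $\mathcal K$ while $V(q)\le V_2$, which proves (a).

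On each interval in (b), $V(q)$ varies by at most $K\varepsilon$ for some constant $K$. Therefore
$$V(q)\le\max\{V_1,V(q(0))\}+(n_0+2)K\varepsilon<V_2.$$
After the last exceptional interval, $V(q)$ falls below $V_1$ at some endpoint and never again exceeds $V_1+2K\varepsilon$. ∎

The next lemma identifies the worst sensor.

**Lemma III.3.** *Let $\kappa>1$. For every $g\in\mathbb R^2$, window $W$ and measurable $\sigma:W\to[m,M]$,*
$$\int_W\sigma\,\langle g,v(\tau\mp\beta)\rangle\langle g,Dv(\tau)\rangle\,d\tau\ge\Gamma(\alpha)|g||D^Tg|. \tag{11}$$
*Moreover, if $\sigma_*$ is $\pi$-periodic and equals $m$ on $(0,\pi-\alpha)$ and $M$ on $(\pi-\alpha,\pi)$, then*
$$\int_0^{2\pi}\sigma_*(s)\sin s\,\sin(s+\alpha)\,ds=\Gamma(\alpha). \tag{12}$$

*Proof.* For $A\in[0,\pi)$, the product $\sin s\sin(s+A)$ is negative exactly on $(\pi-A,\pi)$ modulo $\pi$. Its integral over $[0,2\pi]$ is $\pi\cos A$, and that of its negative part is $\sin A-A\cos A$. The least weighted integral is therefore $\Gamma(A)$, attained by putting weight $M$ on the negative part and $m$ elsewhere. This proves (12). Also,
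$$\Gamma'(A)=-(\pi m+(M-m)A)\sin A\le0.$$

In complex notation, $Dg=\frac{C_1+C_2}2g+\frac{C_1-C_2}2\bar g$. Hence, as $g\ne0$ varies, $\arg(Dg/g)$ ranges over exactly $[-\gamma,\gamma]$. The angle between $R_{\pm\beta}g$ and $D^Tg=Dg$ is thus at most $\alpha$, and (11) follows. ∎

### B. Convergence below the margin

**Proposition III.4.** *Let $\kappa>1$ and $\Gamma(\alpha)>0$, and let $J$ be admissible.*

*(a) There is $r_J<\infty$, independent of $b$, such that for large $\omega_0$*
$$\limsup_{t\to\infty}|z_{\rm avg}|\le r_J+o(1),\qquad \limsup_{t\to\infty}|z|\le r_J+\rho+o(1).$$

*(b) If $0\prec\lambda I\preceq-\nabla^2J\preceq LI$, one may take*
$$r_J=\frac{2M\rho}{\Gamma(\alpha)}\Big(\frac L\lambda-1\Big).$$

*(c) If $J=J^*-\frac\lambda2|z|^2$ and $C_1=C_2$, then for large $\omega_0$ we have $z_{\rm avg}(t)\to0$ and $|z(t)|\to\rho$.*

*Proof.* Let $V=J(0)-J$ and
$$E(q)=\max_s\big|\langle\nabla J(q-\rho v^\perp(s))-\nabla J(q),v(s)\rangle\big|.$$
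Admissibility and Grönwall's inequality along segments of length $\rho$ give $E(q)/|\nabla J(q)|\to0$ as $|q|\to\infty$. Hence the set
$$\mathcal B=\{q:\Gamma(\alpha)|\nabla J(q)|\le4ME(q)\}$$
is compact, and it contains the origin. Put $V_0=\max_{\mathcal B}V$ and $r_J=\max\{|q|:V(q)\le V_0\}$.

Fix $V_1>V_0$ and take $V_2$ as in Lemma III.2. Consider a locked window before $V(q)$ reaches $V_2$, and let $g=\nabla J(q_0)$. By (10),
$$|x'-\rho\langle g,v(\tau\mp\beta)\rangle|\le\rho E(q_0)+O(d).$$
Using (7), (11) and $\int_0^{2\pi}|\cos s|\,ds=4$, we obtain
$$\begin{aligned}
J(q(\tau_0+2\pi))-J(q_0)&=\varepsilon k_1\int_W\sigma x'\langle g,Dv(\tau)\rangle\,d\tau+O(\varepsilon^2)\\
&\ge\varepsilon k_1\rho|D^Tg|\big(\Gamma(\alpha)|g|-4ME(q_0)\big)-O(\varepsilon d).
\end{aligned}$$
On the compact set $\{V_1\le V\le V_2\}$, the first term is at least a positive constant times $\varepsilon$. It dominates the error when $d$ is small.

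By Lemma III.1, only boundedly many windows $[2\pi j,2\pi(j+1)]$ are not locked. Lemma III.2 now gives $\limsup V(q)\le V_1+O(\varepsilon)$. By (10), eventually $z_{\rm avg}=q+O(d)$ and $|z-q|=\rho+O(d)$. Since $V_1-V_0$ and $d$ can be arbitrarily small, (a) follows.

For (b), every symmetric matrix $H$ with spectrum in $[\lambda,L]$ satisfies $|\langle Hv^\perp,v\rangle|\le(L-\lambda)/2$. Thus $E\le\rho(L-\lambda)/2$, and $|\nabla J|\le2M\rho(L-\lambda)/\Gamma(\alpha)$ on $\mathcal B$. The bound follows from
$$\tfrac\lambda2|q|^2\le V(q)\le\tfrac1{2\lambda}|\nabla J(q)|^2.$$
Part (c) is proved in the Appendix. ∎

### C. Escape above the margin

The worst slope pattern in Lemma III.3 is exactly the one produced by a play sensor under a sinusoid of the right amplitude. A field whose slope is asymptotically constant sustains that amplitude all the way to infinity.

**Proposition III.5.** *Let $\kappa>1$ and $\Gamma(\alpha)<0$. Take the sensor (4) with any $\delta>0$, and put $c_J=\delta/(\rho\cos^2(\alpha/2))$. There are an admissible field*
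$$J(z)=-c_J\sqrt{1+z^THz},\qquad 0\prec H\preceq I,$$
*and an unbounded open set $U$ with the following property. Fix a closed arc $\Theta$ of headings that does not contain $\beta-\pi$. For large $\omega_0$, all solutions with $z(0)\in U$ and $\theta(0)\in\Theta$ satisfy*
$$\liminf_{t\to\infty}\frac{|z(t)|}{t}>0.$$
*If $C_1=C_2$, one may take $H=I$ and $U$ the exterior of a disc.*

*Proof.* Each such field is smooth and strictly concave, with $|\nabla J|\le c_J$. At infinity its Hessian tends to zero while its gradient stays away from zero, so it is admissible.

*Step 1: solutions are regular for all time.* While $|\eta|\le1$, both $z-q$ and $z'$ are bounded. By (7), $|q'|\le c_2\varepsilon$. These bounds do not depend on $H$ or $b$.

Since $|y-Mx|\le M\delta$, the variable $\chi=MJ(q)-\xi$ satisfies $\chi-\Delta=O(1)$. In the original time,
$$\dot\chi=M\langle\nabla J(q),\dot q\rangle-h\Delta=-h\chi+O(1).$$
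Hence $\Delta$ is bounded independently of $\varepsilon$. For small $\varepsilon$, therefore, $|\eta|$ never reaches $1$.

*Step 2: displacement during one window.* By the proof of Lemma III.3, there is a unit vector $n=v(\psi)$ with $Dn=|Dn|v(\psi-\gamma)$. If $C_1=C_2$, every unit vector has this property. Put $d_0=c_J\rho|\Gamma(\alpha)|/(12M)$.

Suppose that $[\tau_0-2\pi,\tau_0+2\pi]$ is locked with the upper sign, and that
$$|\nabla J+c_Jn|\le\frac{d_0}{2(\rho+1)}\quad\text{on the ball of radius }\rho+1\text{ about }q_0. \tag{13}$$
Let $s=\tau-\beta-\psi+\pi/2$ and $\tilde x=J(q_0)+c_J\rho\cos s$. Then $\langle n,Dv(\tau)\rangle=|Dn|\sin(s+\alpha)$. For small $d$, (10) and (13) give $|x-\tilde x|\le d_0$ on this interval.

Feed $\tilde x$ to the sensor (4), starting at $\tau_0-2\pi$ with $\tilde w-\tilde x=w-x$. By (5), its output satisfies $|y-\tilde y|\le Md_0$.

Before $\tau_0$, the input $\tilde x$ completes a monotone swing of size $2c_J\rho>2\delta$. From then on, after each reversal, $\tilde w$ stays constant until $\tilde x$ has moved by
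$$2\delta=c_J\rho\,(1-\cos(\pi-\alpha)),$$
and then follows $\tilde x$. Thus on $W$ the slope of this sensor is $\sigma_*(s)$, and (12) gives
$$\int_W\tilde y'\sin(s+\alpha)\,d\tau=c_J\rho|\Gamma(\alpha)|.$$
By integration by parts, replacing $\tilde y$ with $y$ changes this integral by at most $6Md_0$, which is half its value. So (7) yields, for small $\varepsilon$,
$$\langle n,q(\tau_0+2\pi)-q_0\rangle\ge c_1\varepsilon,\qquad c_1=\tfrac13k_1c_J\rho|\Gamma(\alpha)|\min\{C_1,C_2\}. \tag{14}$$

*Step 3: iteration.* If $C_1=C_2$, take $H=I$ and $F(q)=|q|$, and use $n=q_0/|q_0|$ in each window. For a sufficiently large $r$, (13) holds whenever $F(q_0)\ge r$.

Otherwise, fix $n$ and take
$$F(q)=\langle n,q\rangle-\frac{c_1}{4\pi c_2}|\langle n^\perp,q\rangle|,\qquad H=nn^T+\varsigma\,n^\perp(n^\perp)^T.$$
Write $z=z_\parallel n+z_\perp n^\perp$. Within distance $\rho+1$ of $\{F\ge r\}$, we have $z_\parallel\ge r-\rho-1$, and $|z_\perp|/z_\parallel$ is bounded uniformly for large $r$. On that set,
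$$\nabla J=-c_J\frac{z_\parallel n+\varsigma z_\perp n^\perp}{\sqrt{1+z_\parallel^2+\varsigma z_\perp^2}}\longrightarrow-c_Jn$$
uniformly as $r\to\infty$ and $\varsigma\to0$. Fix $r$ and $\varsigma\in(0,1]$ so that (13) holds whenever $F(q_0)\ge r$.

In both cases, (14) and $|q'|\le c_2\varepsilon$ show that $F(q)$ increases by at least $c_1\varepsilon/2$ over the window.

Let $U=\{F>r'\}$, with $r'$ so large that $z(0)\in U$ implies $F(q(0))\ge r+1$. Take $d$ smaller than the distance from $\Theta$ to $\beta-\pi$. By Lemma III.1, the solution is locked with the upper sign after $T_d$. For small $\varepsilon$, we still have $F(q)\ge r$ at $T_d+2\pi$. By induction, the increase occurs in every subsequent window. A window lasts $2\pi\varepsilon$ in the original time and $F(q)\le|q|$, so $\liminf|z(t)|/t\ge c_1/(4\pi)$. ∎

The case $m=M$ is included. Even an ideal sensor therefore admits escape in some admissible field whenever
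$$1<\kappa<\frac{C_1+C_2}{2\sqrt{C_1C_2}}.$$

### D. The ideal sensor in a quadratic field

We now take the setting of [1, Prop. III.2].

**Proposition III.6.** *Let $y=J(z)=J^*-\frac12z^THz$, with $H$ diagonal and positive definite.*

*(a) If $\kappa>1$, then for large $\omega_0$ solutions are bounded and $z_{\rm avg}(t)\to0$.*

*(b) If $\kappa=1$, then for every $\omega_0$ and $z_0$ there is a solution with $z(t)\equiv z_0$.*

*(c) If $\kappa<1$, put $\nu=\sqrt{1-\kappa^2}$. For large $\omega_0$, every solution is bounded and*
$$\limsup_{t\to\infty}|z_{\rm avg}(t)|\ge\frac{2\ell\nu\,|\sin(N\pi\nu)|}{N\pi\kappa^2}-o(1).$$

The proof is in the Appendix. The leading term in (c) is positive unless $N\nu$ is an integer, so it is always positive for $N=1$. It tends to $k_1/k_2$ as $a\to0$.

The argument in [1] treats the heading as constant over a dither period. By (8), however, the heading moves at the rate of the dither, no matter how large $\omega_0$ is.

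## IV. Consequences for tuning

The following values are computed from (6).

| $\kappa$ | $C_1/C_2$ | Critical $M/m$ |
|---|---|---|
| $2/\sqrt3$ | 1 | 5.6 |
| $\sqrt2$ | 1 | 15.6 |
| 2 | 1 | 59.4 |
| 4 | 1 | 570 |
| 4 | 3 | 16.3 |

The tunings reported in [1] have $\kappa\ge4$ and equal demodulation gains, so their margin is large. This is consistent with the robustness observed there, although our results do not cover the low dither frequencies of those experiments.

For $M>m$, the margin gives a lower bound on the dither. We have $\tan\beta-\beta\ge\beta^3/3\ge1/(3\kappa^3)$. Hence a tuning with $\kappa>1$ can exclude the escape of Proposition III.5 only if
$$k_2a\ge\Big(\frac{M/m-1}{3\pi}\Big)^{1/3}.$$
By Proposition III.4, this is asymptotically sharp for equal gains as $M/m\to\infty$.

Shifting the demodulation phase is a standard way to compensate for plant dynamics in ESC [12]. Here the required shift is known from the tuning alone.

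**Corollary IV.1.** *Let $\kappa>1$, replace $D$ in (2) by $CR_{-\beta}$ with $C>0$, and restrict $\theta(0)$ to a closed arc that does not contain $\beta-\pi$. Then, for every $0<m\le M<\infty$, all three conclusions of Proposition III.4 hold for the respective fields, with $\Gamma(\alpha)$ replaced by $\pi m$.*

*Proof.* Equations (7)–(10) and Lemmas III.1 and III.2 hold for any constant matrix $D$. For these headings and small $d$, only the upper sign occurs. The integrand in (11) becomes $C\sigma\langle g,v(\tau-\beta)\rangle^2$, so (11) holds with $\pi m$. Besides (11), the proof of Proposition III.4 uses only that $D$ is invertible and, in part (c), that it commutes with rotations. ∎

## V. Conclusions

At high dither frequency, the projected ESC law locks to its dither when $k_2a>1$, with a lag of $\arcsin(1/(k_2a))$. Because of this lag, monotonicity of the sensor does not guarantee source seeking. Condition (6) is the exact margin, apart from the equality case, which we have not decided. The effect of hysteresis at low dither frequency or with $k_2a<1$ remains open.

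## Appendix

### A. A convergence lemma

**Lemma A.1.** *Fix $Q\succ0$ and $c>0$. Let $e\in\mathbb R^2$ and $f,P\in\mathbb R$ be bounded, locally absolutely continuous functions on a half-line, with*
$$\begin{aligned}
e'&=\varepsilon\,[A(\tau)e+B(\tau)f+O(d|e|+|P|)],\\
f'&=\varepsilon\,[-hf+O(|e|+|P|)],\\
P'&=-\Lambda(\tau)P+\varepsilon\,O(|e|+|f|+|P|),
\end{aligned}$$
*where $A,B,\Lambda=O(1)$. Assume that $\Lambda\ge c$ throughout or $\Lambda\le-c$ throughout. Assume also that on every window $\int_WB=0$ and $g^TQ(\int_WA)g\le-c|g|^2$ for all $g$. If $d$ is small and $\varepsilon\le d$, then $(e,f,P)\to0$.*

*Proof.* Let $\bar e,\bar f,\bar P$ be the upper limits of the three norms, and let $S$ be their sum. Variation of constants gives $\bar P=O(\varepsilon S)$. When $\Lambda\le-c$, we integrate backward from infinity, using boundedness of $P$. The second equation gives $\bar f=O(\bar e+\bar P)$.

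Divide the half-line into consecutive windows. On the $j$th, let $e_j$ be the initial value of $e$, and let $S_j$ and $P_j$ be the suprema of $|e|+|f|+|P|$ and $|P|$. Since $e$ and $f$ vary by $O(\varepsilon S_j)$ there,
$$e_{j+1}=\Big(I+\varepsilon\int_WA\Big)e_j+\varepsilon\,O(dS_j+P_j).$$
In the norm defined by $Q$, the matrix has norm at most $1-c'\varepsilon$ for some $c'>0$. Hence $\bar e=O(dS+\bar P)$. Together these bounds give $S=O(d)S$, so $S=0$. ∎

### B. Proof of Proposition III.4(c)

By the proof of part (a), the solution is bounded, regular and eventually locked. Since $D$ commutes with rotations,
$$q=z+\ell v(\theta)+k_1G^\perp,\qquad G'=G^\perp-\eta'Dv^\perp(\tau).$$
Put
$$P=\phi'=1-k_2\langle v^\perp(\theta),G\rangle,\qquad \Lambda=k_2\langle v(\theta),G\rangle=\pm\rho/\ell+O(d).$$
Then $\langle q-z,v(\theta)\rangle=\ell P$ and $z'=\ell\Lambda v(\theta)$. Differentiation gives
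$$x'=-\lambda\langle q,z'\rangle+\lambda\ell^2\Lambda P,\qquad P'=-\Lambda P+O(|\eta'|).$$
By (7) and (10), the variables $(e,f,P)=(q,\eta,P)$ satisfy the equations of Lemma A.1 with
$$A=-k_1\lambda\rho\,\sigma\,Dv(\tau)v(\tau\mp\beta)^T,\qquad B=-k_1hDv(\tau).$$
The condition on $A$ holds with $Q=I$ by (11). Hence $q$, $\eta$ and $\phi'$ tend to zero. By (8), $\phi$ tends to $\beta$ or $\pi-\beta$. Then (9) gives $z+\rho v^\perp(\tau\mp\beta)\to0$. ∎

### C. Proof of Proposition III.6

For (b), take $z=z_0$, $\theta=\omega_0t-\pi/2$ and $\xi=J(z_0)$. Then $\Delta=0$, $u=0$ and $\omega=\omega_0$. From now on $\kappa\ne1$.

*Step 1: the fast motion for $\kappa<1$.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\zeta=(1-\nu)/\kappa\in(0,1)$. If $\phi'=1-\kappa\sin\phi$, then $X=i\mathrm e^{-i\phi}$ satisfies
$$X'=\tfrac{i\kappa}2(X-\zeta)(X-\zeta^{-1}).$$
Consequently $Y=(X-\zeta)/(1-\zeta X)$ equals $Y_0\mathrm e^{-i\nu\tau}$ with $|Y_0|=1$. When $\eta=0$, the displacement $z-q$ is $Z=i\ell\mathrm e^{i\tau}(X-\kappa)$. Expanding $X$ in powers of $Y$ gives
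$$Z=i\ell\mathrm e^{i\tau}\Big[\zeta-\kappa+(1-\zeta^2)\sum_{j\ge1}(-\zeta)^{j-1}Y_0^j\mathrm e^{-ij\nu\tau}\Big]. \tag{15}$$
This series and its derivative converge absolutely. The long-time means used below therefore converge uniformly in $Y_0$ and in the starting time.

By (8), (9) and Grönwall's inequality, on any regular interval of fixed length $T$ starting at $\tau_0$,
$$z=q_0+Z+O_T(\varepsilon),\qquad z'=Z'+O_T(\varepsilon) \tag{16}$$
for a suitable $Y_0$.

The coefficient of $\mathrm e^{i\tau}$ in $Z'$ is
$$\ell(\kappa-\zeta)=\ell\zeta\,\frac{1-\zeta^2}{1+\zeta^2}>0.$$
The coefficient of $\mathrm e^{-i\tau}$ vanishes unless $\nu=2/j$ for an integer $j\ge3$. In that case $\zeta^2=(j-2)/(j+2)$, and the ratio of its modulus to the first coefficient is $(1+\zeta^2)\zeta^{j-2}$. This ratio is below $2/3$. Indeed, it equals $6/(5\sqrt5)$ for $j=3$, and Bernoulli's inequality gives $\zeta^{-(j-2)}\ge3$ for $j\ge4$.

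Since
$$\langle g,Z'\rangle\langle g,v(\tau)\rangle=\tfrac12\operatorname{Re}\big(|g|^2Z'\mathrm e^{-i\tau}+\bar g^2Z'\mathrm e^{i\tau}\big),$$
the long-time mean of the left side is at least $\ell(\kappa-\zeta)|g|^2/6$.

*Step 2: boundedness.* There are $T,c_0>0$, depending only on the tuning, such that for small $d$ and $\varepsilon$,
$$\frac1T\int_{\tau_0}^{\tau_0+T}\langle g,z'\rangle\langle g,v(\tau)\rangle\,d\tau\ge c_0|g|^2\quad\text{for all }g. \tag{17}$$
For $\kappa<1$, this holds on every regular interval of length $T$, by Step 1. For $\kappa>1$, it holds on regular locked windows with $T=2\pi$, because (10) gives the mean $(\frac\rho2\cos\beta+O(d))|g|^2$.

Let $Q=HD^{-1}$, which is diagonal and positive definite, and let $V=\frac12q^TQq$. On regular intervals, (7) gives
$$V'=\varepsilon k_1x'\langle Hq,v(\tau)\rangle+O(\varepsilon^2),\qquad x'=-\langle Hq,z'\rangle+\langle H(q-z),z'\rangle.$$
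For $|\eta|\le1$, the last term is bounded by a constant $K_1$ that depends only on $H$ and the tuning. Over an interval satisfying (17), the change in $V$ is therefore at most
$$\varepsilon k_1T\big(-c_0|Hq_0|^2+K_1|Hq_0|\big)+O(\varepsilon^2).$$
Lemma III.2 applies with $V_1$ sufficiently large, using Lemma III.1 when $\kappa>1$. Thus solutions are regular for all time and bounded uniformly in $\varepsilon$.

*Step 3: proof of (c).* The frequency $1-\nu\ne0$ occurs in (15) only for $j=1$. Its coefficient has modulus $\ell(1-\zeta^2)=2\ell\nu/(1+\nu)$. Averaging over $N$ periods multiplies this by $|\sin(N\pi\nu)|/(N\pi(1-\nu))$. By (16), for every $\tau_0$,
$$\Big|\frac1T\int_{\tau_0}^{\tau_0+T}z_{\rm avg}\,\mathrm e^{-i(1-\nu)\tau}\,d\tau\Big|\ge\frac{2\ell\nu|\sin(N\pi\nu)|}{N\pi\kappa^2}-r(T)-O_T(\varepsilon),$$
where $r(T)\to0$ as $T\to\infty$, uniformly because $q_0$ is bounded. The left side is at most the supremum of $|z_{\rm avg}|$ on the interval. Choosing first $T$ large and then $\varepsilon$ small proves (c).

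*Step 4: proof of (a).* Since $J$ is even,
$$\tilde z(\tau)=-z(\tau+\pi),\qquad \tilde\theta(\tau)=\theta(\tau+\pi)-\pi,\qquad \tilde\xi(\tau)=\xi(\tau+\pi)$$
is also a solution. Its phase is $\tilde\phi(\tau)=\phi(\tau+\pi)$, so both solutions are eventually locked at the same zero.

Let $p=z+\ell v(\theta)+k_1av^\perp(\tau)$. Then $p'=-\varepsilon k_1\Delta Dv^\perp(\tau)$ and $\xi'=\varepsilon h\Delta$. Put
$$e=p-\tilde p,\qquad f=\xi-\tilde\xi,\qquad P=\phi-\tilde\phi.$$
We have $z-\tilde z=e+O(|P|)$. By (10), eventually $(z+\tilde z)/2=-\rho v^\perp(\tau\mp\beta)+O(d)$. Therefore
$$\Delta-\tilde\Delta=\rho\langle Hv^\perp(\tau\mp\beta),e\rangle-f+O(d|e|+|P|).$$
Subtracting the equations for $p$, $\xi$ and $\phi$ gives the system of Lemma A.1, with
$$A=-k_1\rho Dv^\perp(\tau)v^\perp(\tau\mp\beta)^TH,\qquad B=k_1Dv^\perp(\tau),\qquad \Lambda=\pm\kappa\cos\beta+O(d).$$
Here $\int_WA=-\pi k_1\rho DR_{\pm\beta}H$, so with $Q=HD^{-1}$,
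$$g^TQ\Big(\int_WA\Big)g=-\pi k_1\rho\cos\beta\,|Hg|^2.$$
The lemma gives $z(\tau)+z(\tau+\pi)\to0$. Integrating over half-periods yields $z_{\rm avg}\to0$. ∎
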